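# Detecting destabilising anomalies in high-dimensional VAR models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective anomaly in a vector autoregression (VAR) is temporary, so the dynamics in force during it need not be stable. We determine how long an unstable anomaly must last before it can be detected. Suppose that $s$ coefficients of a stable, possibly dense, $p$-dimensional VAR change, and assume only that the change moves the spectral radius to one or above. For $s=p^\beta$, the minimax detectable length is of order $s^{2/5}(\log p)^{3/5}$ if $\beta<5/8$ and $(p\log p)^{1/4}$ if $\beta>5/8$. One polynomial-time online test attains both rates without knowing $s$, whereas the lasso test can miss anomalies of length almost $s^{1/2}$. The first rate persists for spectral radii within about $s^{-2/5}$ of one. Above this window we find the minimax length with its exact constant. Below it we find the minimax rate and show that low-degree polynomial tests fall short of it by a polynomial factor.

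*Keywords:* Collective anomaly; unit root; minimax testing; expander graph; statistical–computational gap.

## 1 Introduction

Many of the events one hopes to catch by monitoring a multivariate time series are losses of stability. Epileptic seizures have been modelled as perturbations of a few connections that push a linear network across its stability boundary (Sritharan and Sarma, 2014; Li et al., 2021). Asset bubbles are modelled as explosive episodes of an autoregression (Phillips et al., 2015). Early-warning signals for tipping points look for a root that approaches the unit circle (Scheffer et al., 2009).

The theory of change detection in high-dimensional VAR models does not cover such events. Wang et al. (2019), Bai et al. (2020), Safikhani and Shojaie (2022) and Cho et al. (2024) study segmentation, and Enikeeva et al. (2023) study minimax testing for low-rank coefficient matrices. All require each regime to be stable and measure a change by a norm.

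Our starting point is Maeng, Eckley and Fearnhead (2021). They consider a short anomaly during which a well-understood, possibly dense, coefficient matrix $A$ is replaced by $A+\Theta$, where $\Theta$ has $s$ non-zero entries. Their lasso test detects an anomaly of length $L$ among $T$ observations if both regimes are stable and $L\|\Theta\|_F^2\gtrsim s^2\log^{1+\xi}(T\vee p)$. For a short anomaly, however, there is no reason for $A+\Theta$ to be stable. A norm also says little about how harmful a change is. A destabilising change can have $\|\Theta\|_F=1$, so even a condition of the form $L\|\Theta\|_F^2\gtrsim s\log p$, familiar from sparse regression (Ingster et al., 2010), would ask for $L\gtrsim s\log p$.

We drop both the stability condition and the norm condition, and ask how quickly *every* destabilising change with $s$ non-zero entries can be detected. For $s=p^\beta$ with $\beta\ne5/8$, the answer is

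$$
L\asymp \min\{s^{2/5}(\log p)^{3/5},\ (p\log p)^{1/4}\}.
$$

The exponent $2/5$ comes from a trade-off. Let each of $k$ series follow the average of about $d$ others, so that there is a unit root and $s\approx kd$. Each affected series gains variance of order $1/d$, which goes unnoticed until $L\approx d^2\log p$. The series also share a random walk of energy $L^2$, which goes unnoticed until $L^2\approx k\log p$. Hiding both effects takes $s\approx L^{5/2}(\log p)^{-3/2}$ coefficients. We prove that a random expander of this kind hides from every test. We also prove that no matrix hides for longer, however large or non-normal it is.

Among earlier works on unstable regimes, Horváth et al. (2020) obtain detection delays when a univariate regression becomes integrated or explosive. Liang et al. (2021) give optimal delays when information accumulates non-linearly. Simchowitz et al. (2018) show that weaker stability can make estimation easier. In multivariate systems, Costa et al. (2026) study how precisely the distance to instability can be estimated, and Ditlevsen and Ditlevsen (2026) show that warning signals can vanish when the observations are not aligned with the critical direction. To our knowledge, no earlier work gives minimax rates for sparse changes separated by spectral radius.

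Several of our techniques are borrowed. The lower bounds use the truncated second-moment method, as in Ingster et al. (2010), who also use a test of residual variance. The tests in Section 2.3 adapt those of Berthet and Rigollet (2013) for sparse principal components. The computational bound uses the low-degree method (Kunisky et al., 2019), with terms grouped by coordinate as in Kunisky (2025). The main new steps are Lemma 1, which shows that an undetected change has compressible slow modes, and the expander construction in Lemma 4.

Section 2 describes the tests, Section 3 states the results and Section 4 discusses their limits. All proofs are in the supplement.

## 2 Methodology

### 2.1 Problem setting

We observe

$$
x_t=\big(A+\Theta\,\mathbb 1\{\eta<t\le\eta+L\}\big)x_{t-1}+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}N(0,I_p),\quad t=1,\dots,T, \tag{1}
$$

where $x_0=0$, $p,T\ge2$ and $1\le\eta\le T-L$. The null hypothesis is $\Theta=0$, with law $P_0$ and expectation $E_0$. The baseline $A$ is known, except in Corollary 1. Writing $\|\cdot\|$ for the operator norm, we quantify its stability by constants $K\ge1$ and $a\in(0,1)$ such that

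$$
\|A^j\|\le Ka^{2j}\qquad\text{for all } j\ge0. \tag{2}
$$

Let $\operatorname{spr}$ denote the spectral radius, and let $\|\Theta\|_0$ count non-zero entries. The alternatives are

$$
\mathcal C(s,\rho)=\{\Theta\in\mathbb R^{p\times p}:\ \|\Theta\|_0\le s,\ \operatorname{spr}(A+\Theta)\ge\rho\}.
$$

The *risk* of a test at length $L$ is its false alarm probability plus its largest probability of missing an anomaly with $\Theta\in\mathcal C(s,\rho)$ and length at least $L$. Fix $\gamma\in(0,1)$. The *minimax length* $L^*(s,\rho)$ is the least $L$ such that, for every $A$ satisfying (2), some test has risk at most $\gamma$.

### 2.2 Variance and periodogram approach

Put $\ell=\log(pT)$ and $r_t=x_t-Ax_{t-1}$. For an interval $J$ of length $n$ and a complex number $z$ with $|z|=1$, define

$$
\hat x_J(z)=\frac1{\sqrt n}\sum_{t\in J}z^tx_t,\qquad
\hat r_J(z)=\frac1{\sqrt n}\sum_{t\in J}z^tr_t,\qquad
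c_J(h)=\sum_{t:\ t,\,t+h\in J}r_t^\top r_{t+h}.
$$

We use a norm adapted to the baseline, in the manner of Rota and Strang (1960):

$$
\|v\|_A=\max_{j\ge0}a^{-j}\|A^jv\|_\infty,\qquad v\in\mathbb C^p .
$$

The $j$th term is at most $Ka^j\sqrt p\,\|v\|_\infty$, so only $O(\log p)$ values of $j$ matter. Hence $\|v\|_A=\max_{f\in\mathcal F}|f^\top v|$, where $\mathcal F$ consists of $O(p\log p)$ rows of the matrices $a^{-j}A^j$, each of Euclidean norm at most $K$. If the absolute row sums of $A$ are at most $a$, then $\|v\|_A=\|v\|_\infty$.

Two statistics look for sparse changes:

$$
S_1(J)=\max_{i\le p}\frac{\big|\sum_{t\in J}(r_{t,i}^2-1)\big|}{\sqrt{n\ell}+\ell},\qquad
S_2(J)=\max_{z^{4n}=1}\frac{\|\hat x_J(z)\|_A^2}{\ell}.
$$

Two more pool the series to look for dense changes:

$$
S_3(J)=\max_{z^{4n}=1}\frac{\big|\|\hat r_J(z)\|_2^2-p\big|}{\sqrt{p\ell}+\ell},\qquad
S_4(J)=\max_{0\le h<n}\frac{\big|c_J(h)-np\,\mathbb 1\{h=0\}\big|}{\sqrt{np\ell}+\ell}.
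$$

None of them estimates $\Theta$, and all can be computed in polynomial time.

> **Algorithm 1: Online detection**
>
> **Input:** the data, the baseline $A$ and a threshold $C_*$.
>
> **Step 1.** At time $t$, compute $S_1,\dots,S_4$ on every interval ending at $t$.
>
> **Step 2.** If any value exceeds $C_*$, stop and set $\hat t=t$. Otherwise move to time $t+1$.
>
> **Output:** $\hat t$, taken to be $\infty$ if there is no alarm. The null is rejected if $\hat t\le T$.

### 2.3 Extension to nearly unstable anomalies

For spectral radii below one we add two statistics. Let $\mathcal W_k$ be the set of $w\in\mathbb R^p$ with $\|w\|_2\le1$ and $(w^\top v)^2\le k\|v\|_A^2$ for all $v\in\mathbb R^p$. Define

$$
S_5(J)=\max_{1\le k\le p}\ \sup_{w\in\mathcal W_k}\frac{\sum_{t\in J}(w^\top x_t)^2}{n+k\ell}.
$$

This is a form of sparse eigenvalue, for which no efficient algorithm is known. A polynomial-time substitute is

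$$
S_6(J)=\max\frac{\big|\sum_{q=1}^m(Y_q-E_0Y_q)\big|}{\sqrt{m\ell}+\ell},\qquad
Y_q=f^\top\hat x_{J_q}(z)\ \overline{f'^\top\hat x_{J_q}(z)} .
$$

The maximum is over $f,f'\in\mathcal F$, over divisions of $J$ into consecutive blocks $J_1,\dots,J_m$ of a common length $h$, and over $z$ with $z^{4h}=1$.

## 3 Theoretical results

**Assumption 1.** The baseline satisfies (2) with $K$ and $a$ fixed.

This allows dense baselines and places no restriction on $A+\Theta$. The second assumption sets the asymptotic regime for the minimax statements.

**Assumption 2.** $p\to\infty$, with $s=\lceil p^\beta\rceil$ and $T=\lceil p^\tau\rceil$ for fixed $\beta\in(0,2]$ and $\tau\ge1/2$.

Constants $c,C$, and those implied by $\asymp$, may depend on $K$, $a$, $\gamma$ and the fixed exponents. The first two theorems are non-asymptotic.

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C_*$, depending only on $K$ and $a$, such that*

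$$
P_0\Big(\max_J\max_{1\le i\le6}S_i(J)>C_*\Big)\le (pT)^{-1}.
$$

We use this threshold from now on.

**Theorem 2.** *Let Assumption 1 hold and, for a sufficiently large $C$, put*

$$
L_0=\Big\lceil C\min\big\{(s\ell)^{1/2},\ s^{2/5}\ell^{3/5},\ (p\ell)^{1/4}+\ell^2\big\}\Big\rceil .
$$

*For every $\Theta\in\mathcal C(s,1)$, every $\eta$ and every $L\ge L_0$, Algorithm 1 satisfies*

$$
P(\eta<\hat t\le\eta+L_0)\ge1-\gamma-(pT)^{-1}.
$$

Our main result is that this cannot be improved.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Then*

$$
L^*(s,1)\asymp
\begin{cases}
s^{2/5}(\log p)^{3/5}, & \beta<5/8,\\
(p\log p)^{1/4}, & \beta>5/8.
\end{cases}
$$

The lower bounds hold already for $A=0$, so a dense baseline carries no extra cost. An anomaly and a permanent change have the same law up to time $\eta+L$. The same rates therefore give the optimal online delay for a permanent loss of stability, when the false alarm probability is controlled up to time $T$.

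We next compare with the statistic of Maeng et al. (2021),

$$
T^{\rm lasso}(J)=\sum_{t\in J}\|r_t\|_2^2-\min_M\Big\{\sum_{t\in J}\|r_t-Mx_{t-1}\|_2^2+\lambda_J\sum_{i,i'}|M_{ii'}|\Big\}.
$$

We take the penalty to be a large multiple of $\sqrt{|J|\ell}$, the order at which the statistic vanishes under the null.

**Proposition 1.** *Let $A=0$ and let Assumption 2 hold with $\beta<5/8$. There are constants $c,C$ and a matrix $\Theta\in\mathcal C(s,1)$ with the following property. If $L=\lfloor c\sqrt{s/\ell}\rfloor$ and $\lambda_J\ge C\sqrt{|J|\ell}$, then with probability tending to one, $T^{\rm lasso}(J)=0$ for every interval with $|J|\ge\ell$.*

The next theorem describes both sides of the stability boundary.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\beta<1/2$, and let $\delta=s^{-\alpha}$ for a fixed $\alpha>0$.*

*(a) If $\alpha>2/5$, then $L^*(s,1\pm\delta)\asymp s^{2/5}(\log p)^{3/5}$.*

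*(b) If $\alpha<2/5$, then $L^*(s,1+\delta)=\big(\tfrac12-\tfrac{5\alpha}4+o(1)\big)\,\delta^{-1}\log s$.*

*(c) If $\alpha<2/5$, then $L^*(s,1-\delta)\asymp(s\delta)^{2/3}\log p$.*

*Algorithm 1 attains (a) and (b). The test based on $S_1$ and $S_5$ attains (c).*

Only case (c) uses an expensive statistic. The following result gives evidence that this is unavoidable.

**Theorem 5.** *Consider the setting of Theorem 4(c).*

*(a) The polynomial-time test based on $S_1$ and $S_6$ has risk at most $\gamma$ for large $p$ if $L\ge Cs\delta^{3/2}\log p$.*

*(b) Let $A=0$, $D\ge1$ and $1\le L\le cs\delta^{3/2}/D^2$. There is a prior on $\mathcal C(s,1-\delta)$, with mixture expectation $\bar E$, such that*

$$
|\bar EQ-E_0Q|=o\big(\sqrt{\operatorname{Var}_0Q}\big)
$$

*uniformly over polynomials $Q$ of degree at most $D$ in the data.*

Up to logarithmic factors, the statistical length is thus $s^{2(1-\alpha)/3}$, while tests of polylogarithmic degree need $s^{1-3\alpha/2}$. The two exponents meet at $\alpha=2/5$, the edge of the critical window.

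Finally, for the sparse rates the baseline can be learnt from a record whose length is of the same order as the detection delay.

**Corollary 1.** *Let Assumption 1 hold, and let the absolute row sums of $A$ be at most $a$. From an independent anomaly-free series of length $N+1$, where $N\ge\ell$, compute the least squares estimator $\hat A$ with absolute row sums constrained to be at most one. Run Algorithm 1 using only $S_1$ and $S_2$, intervals of length at most $N$, residuals formed with $\hat A$, and a larger constant threshold. Put $L_0=\lceil C\min\{(s\ell)^{1/2},s^{2/5}\ell^{3/5}\}\rceil$. If $N\ge L_0$, the guarantees of Theorems 1 and 2 hold for this procedure, with $2(pT)^{-1}$ in place of $(pT)^{-1}$.*

## 4 Discussion

Instability is enough to make an anomaly detectable, and it can be detected before it is large. In the least favourable examples for Theorem 3, no series has changed its variance by more than $o(1)$ at the minimax length. An alarm shows that the dynamics have changed. It does not certify that they are unstable, since stable anomalies can also trigger it.

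Several questions remain open. Our rates are worst-case over baselines, and we do not prove a lower bound for each individual $A$. We do not determine the logarithmic factors at $\beta=5/8$, at $\alpha=2/5$, or for $s=p^{o(1)}$. We treat only Gaussian models of order one. Theorem 5(b) concerns polynomial tests and is not a hardness proof for all algorithms.

## References

Bai, P., Safikhani, A. and Michailidis, G. (2020). Multiple change points detection in low rank and sparse high dimensional vector autoregressive models. *IEEE Trans. Signal Process.*, 68:3074–3089.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.*, 41:1780–1815.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248.

Cho, H., Maeng, H., Eckley, I. A. and Fearnhead, P. (2024). High-dimensional time series segmentation via factor-adjusted vector autoregressive modeling. *J. Amer. Statist. Assoc.*, 119:2038–2050.

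Cook, N., Goldstein, L. and Johnson, T. (2018). Size biased couplings and the spectral gap for random regular graphs. *Ann. Probab.*, 46:72–125.

Costa, M., Hoshisashi, K., Morone, F., Rogers, T. and Barucca, P. (2026). Fundamental limits of stability inference in high-dimensional complex systems. arXiv:2606.23644.

Ditlevsen, S. and Ditlevsen, P. (2026). Early warning signals can vanish or amplify: dimensionality in complex systems. arXiv:2609.01164.

Dumitriu, I., Johnson, T., Pal, S. and Paquette, E. (2013). Functional limit theorems for random regular graphs. *Probab. Theory Related Fields*, 156:921–975.

Enikeeva, F., Klopp, O. and Rousselot, M. (2023). Change point detection in low-rank VAR processes. arXiv:2305.00311.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

Horváth, L., Liu, Z. and Lu, S. (2020). Sequential monitoring of changes in housing prices. arXiv:2002.04101.

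Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*, 4:1476–1526.

Kunisky, D. (2025). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. *Ann. Statist.*, 53.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Li, A. et al. (2021). Neural fragility as an EEG marker of the seizure onset zone. *Nature Neurosci.*, 24:1465–1474.

Liang, Y., Tartakovsky, A. G. and Veeravalli, V. V. (2021). Quickest change detection with non-stationary post-change observations. arXiv:2110.01581.

Maeng, H., Eckley, I. and Fearnhead, P. (2021). Collective anomaly detection in high-dimensional VAR models. arXiv:2105.07538.

Phillips, P. C. B., Shi, S. and Yu, J. (2015). Testing for multiple bubbles: historical episodes of exuberance and collapse in the S&P 500. *Internat. Econom. Rev.*, 56:1043–1078.

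Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. *Indag. Math.*, 22:379–381.

Safikhani, A. and Shojaie, A. (2022). Joint structural break detection and parameter estimation in high-dimensional nonstationary VAR models. *J. Amer. Statist. Assoc.*, 117:251–264.

Scheffer, M. et al. (2009). Early-warning signals for critical transitions. *Nature*, 461:53–59.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Proc. COLT*.

Sritharan, D. and Sarma, S. V. (2014). Fragility in dynamic networks: application to neural networks in the epileptic cortex. *Neural Comput.*, 26:2294–2327.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D., Yu, Y., Rinaldo, A. and Willett, R. (2019). Localizing changes in high-dimensional vector autoregressive processes. arXiv:1909.06359.

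---

# Supplementary material: technical proofs

## S1 Preparatory lemmas

We use the Sudakov–Fernique inequality and Gaussian concentration (Vershynin, 2018), together with the following three results. Their constants are absolute.

**(F1)** (Hanson–Wright; Vershynin, 2018, Theorem 6.2.1.) Let $\xi$ be standard Gaussian, $M$ symmetric and $y>0$. With probability at least $1-2e^{-y}$,
$$|\xi^\top M\xi-\operatorname{tr}M|\le C(\|M\|_F\sqrt y+\|M\|y).$$

**(F2)** (Carbery and Wright, 2001, Theorem 8.) Let $Q$ be a real polynomial of degree at most two in a Gaussian vector, with $EQ^2>0$. For all $y>0$,
$$P(|Q|\le y)\le C\big(y/\sqrt{EQ^2}\big)^{1/2}.$$

**(F3)** (Dumitriu et al., 2013; Cook et al., 2018, Theorem 2.6(a).) Let $P_1,\dots,P_d$ be independent uniform $k\times k$ permutation matrices, with $k\ge5$. With probability at least $1-k^{-1}-4e^{-k}$, the restriction of $\sum_q(P_q+P_q^\top)$ to the vectors with zero sum has norm at most $C\sqrt d$.

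Write $B=A+\Theta$ and $\mathcal I=\{\eta+1,\dots,\eta+L\}$. Put $\kappa=K/(1-a^2)$, so that $\sum_j\|A^j\|\le\kappa$. Define

$$
k_L=s\min\{1,\sqrt{\ell/L}\},\qquad
G_n(\rho)=\frac1{2n}\sum_{m=1}^n\Big(\sum_{j=0}^{m-1}\rho^j\Big)^2,\qquad
\mathcal E_n(\rho)=\sum_{m=1}^n\sum_{j=0}^{m-1}\rho^{2j}.
$$

Fix a collection of our statistics that includes $S_1$. Let $\mathcal N$ be the event that none of them exceeds $C_*$ on any subinterval of $\mathcal I$. Call the anomaly *hidden* if $P(\mathcal N)>\gamma/2$. The data are jointly Gaussian, so (F2) shows that for a hidden anomaly and any real polynomial $Q$ of degree at most two in the data,

$$
|Q|\le y\ \text{ on }\mathcal N\quad\Longrightarrow\quad E|Q|\le Cy. \tag{3}
$$

**Lemma 1.** *Suppose that the anomaly is hidden, and that $w^\top B=\lambda w^\top$ with $w\in\mathbb C^p$, $\|w\|_2=1$ and $|\lambda|\ge(1+a)/2$. Then*

$$
|w^\top v|^2\le Ck_L\|v\|_A^2\qquad\text{for all } v\in\mathbb C^p.
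$$

*Proof.* Put $b^\top=w^\top\Theta=w^\top(\lambda I-A)$. Then $w^\top=\sum_{j\ge0}\lambda^{-j-1}b^\top A^j$, and so

$$
|w^\top v|\le\frac{\|b\|_1}{|\lambda|-a}\,\|v\|_A .
$$

The vector $b$ has at most $s$ non-zero entries and $\|b\|_2\le|\lambda|+K$. Thus $\|b\|_1\le\sqrt s(|\lambda|+K)$, which settles the case $L<\ell$.

Now let $L\ge\ell$. Let $\theta_i^\top$ be the $i$th row of $\Theta$, with $d_i$ non-zero entries. For $t\in\mathcal I$ we have $r_{t,i}=\varepsilon_{t,i}+\theta_i^\top x_{t-1}$ and $\operatorname{Cov}(x_{t-1})\succeq I$. Applying (3) to $S_1(\mathcal I)$ gives

$$
L\|\theta_i\|_2^2\le E\sum_{t\in\mathcal I}(r_{t,i}^2-1)\le C\sqrt{L\ell}. \tag{4}
$$

Two applications of Cauchy–Schwarz, with $\sum_id_i\le s$, now give

$$
\|b\|_1\le\sum_i|w_i|\sqrt{d_i}\,\|\theta_i\|_2\le\sqrt s\,\max_i\|\theta_i\|_2\le C\sqrt{k_L}.\qquad\square
$$

**Lemma 2.** *Let $w^\top B=\lambda w^\top$ with $\|w\|_2=1$ and $|\lambda|\ge\rho>0$. For each $n$ there is $z$ with $z^{4n}=1$ such that*

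$$
\Big|\sum_{j=0}^{m-1}(z\lambda)^j\Big|^2\ge\frac12\Big(\sum_{j=0}^{m-1}\rho^j\Big)^2\qquad\text{for all } m\le n. \tag{5}
$$

*For this $z$ and every interval $J\subseteq\mathcal I$ of length $n$, we have $E|w^\top\hat x_J(z)|^2\ge G_n(\rho)$. If $\rho\ge1-1/n$, then $G_n(\rho)\ge n^2/(6e^2)$.*

*Proof.* Choose $z$ with $|\arg(z\lambda)|\le\pi/(4n)$. Taking real parts gives (5).

On $\mathcal I$, the process $y_t=w^\top x_t$ satisfies $y_t=\lambda y_{t-1}+w^\top\varepsilon_t$. Its innovations are centred, independent of the past, and have $E|w^\top\varepsilon_t|^2=1$. In $\sum_{t\in J}z^ty_t$, the $m$th innovation from the end of $J$ has a coefficient of modulus $|\sum_{j<m}(z\lambda)^j|$. This proves the second claim. The last claim holds because $\rho^j\ge1/e$ for $j<n$. $\square$

**Lemma 3.** *Let $\Lambda,\Lambda'$ be the densities of $N(\mu,I+\Delta)$ and $N(\mu',I+\Delta')$ with respect to $N(0,I)$, where $\|\Delta\|,\|\Delta'\|\le8/9$. Under $N(0,I)$,*

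$$
\log E\Lambda\Lambda'\le\tfrac12\operatorname{tr}(\Delta\Delta')+C\big(\|\Delta\Delta'\|_F^2+\|\mu\|_2^2+\|\mu'\|_2^2\big).
$$

*Proof.* Put $\Sigma=I+\Delta$, $\Sigma'=I+\Delta'$ and $\Omega=\Sigma^{-1}+\Sigma'^{-1}-I$. Then $\Omega\succeq I/17$ and $\Sigma\Omega\Sigma'=I-\Delta\Delta'$. With $v=\Sigma^{-1}\mu+\Sigma'^{-1}\mu'$, Gaussian integration gives

$$
E\Lambda\Lambda'=\det(I-\Delta\Delta')^{-1/2}\exp\big\{\tfrac12\big(v^\top\Omega^{-1}v-\mu^\top\Sigma^{-1}\mu-\mu'^\top\Sigma'^{-1}\mu'\big)\big\}.
$$

The exponent is at most $C(\|\mu\|_2^2+\|\mu'\|_2^2)$. For $M=\Delta\Delta'$, expand $-\log\det(I-M)=\sum_{i\ge1}\operatorname{tr}(M^i)/i$, and use $|\operatorname{tr}(M^i)|\le\|M\|_F^2\|M\|^{i-2}$ for $i\ge2$. $\square$

**The expander construction.** Let $A=0$, $0<\rho\le2$ and $n=L+1$. Choose a uniform $k$-subset $R$ of $\{1,\dots,p\}$, and independent uniform permutation matrices $P_1,\dots,P_d$ on $R$, padded with zeros. Set

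$$
H=\frac1{2d}\sum_{q=1}^d(P_q+P_q^\top),\qquad \Theta=\rho H,\qquad u=\frac{\mathbb 1_R}{\sqrt k},\qquad \Xi=H-uu^\top .
$$

The matrix $H$ is symmetric and doubly stochastic on $R$. Hence $\Xi u=0$, and $\Theta\in\mathcal C(s,\rho)$ whenever $2kd\le s$.

Let $\mathcal G$ be the event that $\|\Xi\|\le C/\sqrt d$ and $\max_{i,i'}H_{ii'}\le4/d$. The probability that some entry of $\sum_qP_q$ exceeds four is at most $k^2\binom d5k^{-5}$. Together with (F3), this gives $P(\mathcal G\mid R)\ge1/2$ when $9\le d^2\le k$.

Outside the window $\{\eta,\dots,\eta+L\}$ the data are independent white noise. Inside it, they form the vector $(I-\Theta\otimes Z)^{-1}\varepsilon\in\mathbb R^p\otimes\mathbb R^n$, where $Z$ is the $n\times n$ lower shift. Its covariance is

$$
I+uu^\top\otimes(\Gamma-I)+F, \tag{6}
$$

where

$$
\Gamma=(I-\rho Z)^{-1}(I-\rho Z)^{-\top},\qquad
F=\sum_{m\ge1}(\rho\,\Xi)^m\otimes Z_m,\qquad
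Z_m=\sum_{i=0}^mZ^i(Z^\top)^{m-i}.
$$

Here $\operatorname{tr}\Gamma=\mathcal E_n(\rho)$, $\Gamma\succeq I/9$ and $\|Z_m\|\le m+1$. If $\|\Xi\|\le C/\sqrt d$ and $d$ is at least a suitable absolute constant $d_0\ge3$, summing the series gives

$$
\|F\|\le C/\sqrt d\le 8/9,\qquad \|F_{ii'}\|\le4|\Xi_{ii'}|+C/d, \tag{7}
$$

where $F_{ii'}$ is the $n\times n$ block for series $i$ and $i'$.

**Lemma 4.** *Let $A=0$, $0<\rho\le2$, $n=L+1\le T$ and $\epsilon\in(0,1)$. Suppose that $d\ge d_0$, $d^2\le k\le p$ and $2kd\le s$. For a sufficiently large absolute constant $C$, put*

$$
\nu=C\Big\{\frac{\mathcal E_n(\rho)}{\epsilon k}+\frac n{d^2}+\frac nk\,e^{16n/d^2}\Big\},\qquad
\chi^2=\frac{2n}T\Big\{\exp\Big(\frac{k^2e^\nu}p\Big)-1\Big\}.
$$

*Then every test has risk at least $1-\epsilon-\chi$ at length $L$.*

*Proof.* Draw $R$ uniformly, and then draw $H$ conditionally on $\mathcal G$. Draw the window uniformly from $\lfloor T/n\rfloor$ disjoint ones.

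*Step 1: write the slow mode as a random mean.* Let $\Pi=uu^\top\otimes I$. By (6), the law of the data in the window is the mixture of

$$
N(u\otimes g,\ I+\Delta),\qquad \Delta=F-\tfrac89\Pi,
$$

over $g\sim N(0,\Gamma-I/9)$. Since $F\Pi=\Pi F=0$, we have $\|\Delta\|\le8/9$. We condition $g$ on $\|g\|_2^2\le\mathcal E_n(\rho)/\epsilon$. By Markov's inequality, this changes the overall mixture by at most $\epsilon$ in total variation. It suffices to show that the resulting mixture has chi-squared divergence at most $\chi^2$ from $P_0$.

*Step 2: compare two draws.* Let $\Lambda,\Lambda'$ be the likelihood ratios for independent draws $(R,H,g)$ and $(R',H',g')$ in the same window. Put $U=R\cap R'$ and $j=|U|$, and let a subscript $U$ denote restriction to the series in $U$.

The ratio $\Lambda$ depends only on the series in $R$, and $\Lambda'$ only on those in $R'$. Integrating out the series outside $U$ shows that $E_0\Lambda\Lambda'$ equals the same quantity for the two marginal laws on $U$. We apply Lemma 3 to these marginals.

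Their means have squared norm at most $j\mathcal E_n(\rho)/(\epsilon k)$. The matrices $\Pi_U$ and $\Pi'_U$ are positive semidefinite with trace $nj/k$. Hence $\Delta_U\Delta'_U-F_UF'_U$ has nuclear norm at most $2nj/k$ and operator norm at most $2$. Its trace and squared Frobenius norm are therefore at most $4nj/k$. Since $F_U$ has dimension $jn$, (7) gives $\|F_UF'_U\|_F^2\le Cjn/d^2$. It remains to bound

$$
\operatorname{tr}(F_UF_U')=\sum_{m,m'\ge1}\rho^{m+m'}\operatorname{tr}\big\{(\Xi^m)_U(\Xi'^{m'})_U\big\}\operatorname{tr}(Z_mZ_{m'}).
$$

Conjugation by $\operatorname{diag}((-1)^t)$ sends $Z$ to $-Z$, so the terms with $m+m'$ odd vanish. The terms with $m+m'\ge4$ sum to at most $Cjn/d^2$. For $m=m'=1$ we have $\operatorname{tr}(Z_1^2)\le2n$. Also, because $H,H',u,u'$ have non-negative entries,

$$
\operatorname{tr}(\Xi_U\Xi'_U)=\operatorname{tr}(\Xi\Xi')\le\operatorname{tr}(HH')+j^2/k^2.
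$$

Combining these bounds, and using $\mathcal E_n(\rho)\ge n$ and $j\le k$, we obtain

$$
\log E_0\Lambda\Lambda'\le Cj\Big\{\frac{\mathcal E_n(\rho)}{\epsilon k}+\frac n{d^2}\Big\}+4n\operatorname{tr}(HH'). \tag{8}
$$

*Step 3: average over shared edges.* Fix $R$, $R'$ and $H'$. For $i,i'\in R$, put $V_{ii'}=\exp(4nH'_{ii'}/d)-1$. The entries of $H'$ are at most $4/d$, and only $j$ of its rows indexed by $R$ are non-zero, each summing to one. Therefore

$$
\sigma:=\sum_{i,i'\in R}V_{ii'}\le\frac{4nj}d\,e^{16n/d^2}.
$$

A uniform permutation $\pi$ of $R$ takes $m$ prescribed values with probability at most $(k-m)!/k!\le(e/k)^m$. Expanding the product gives

$$
E\prod_{i\in R}(1+V_{i,\pi(i)})\le\sum_{m\ge0}\Big(\frac ek\Big)^m\frac{\sigma^m}{m!}=e^{e\sigma/k}.
$$

By the symmetry of $H'$, we have $\operatorname{tr}(HH')=d^{-1}\sum_q\sum_{i\in R}H'_{i,\pi_q(i)}$, where $\pi_q$ is the permutation of $P_q$. Before conditioning on $\mathcal G$ the $\pi_q$ are independent, so

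$$
E\exp\{4n\operatorname{tr}(HH')\}\le e^y,\qquad y=4e\,\frac{nj}k\,e^{16n/d^2}.
$$

The integrand is at least one and $P(\mathcal G\mid R)\ge1/2$. The conditional expectation is thus at most $1+2(e^y-1)\le e^{2y}$. With (8), the average of $E_0\Lambda\Lambda'$ given $R,R'$ is at most $e^{\nu j}$.

*Step 4: average over supports and windows.* The overlap $j$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4), so $Ee^{\nu j}\le\exp(k^2e^\nu/p)$. For draws in different windows, $E_0\Lambda\Lambda'=1$. Two draws share a window with probability at most $2n/T$, which gives the bound $\chi^2$. $\square$

**Lemma 5.** *Fix $\zeta>0$ and let $0<\rho\le2$. There is $c>0$, depending only on $\zeta$ and $\gamma$, such that for large $p$ we have $L^*(s,\rho)\ge n$ whenever*

$$
\log p\le n\le T,\qquad p^\zeta n\le\mathcal E_n(\rho)\le p^{1/2-\zeta},\qquad \sqrt n\,\mathcal E_n(\rho)\le cs(\log p)^{3/2}.
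$$

*Proof.* Let $\epsilon=(1-\gamma)/2$. For a small constant $c_1>0$, take

$$
d=d_0\vee\Big\lceil\sqrt{\frac n{c_1\log p}}\Big\rceil,\qquad k=\Big\lceil\frac{\mathcal E_n(\rho)}{\epsilon c_1\log p}\Big\rceil .
$$

Then $n/k\le p^{-\zeta+o(1)}$ and $k\le p^{1/2-\zeta+o(1)}$, so $d^2\le k\le p$ for large $p$. In Lemma 4,

$$
\nu\le C\{2c_1\log p+p^{16c_1-\zeta+o(1)}\}\le\zeta\log p
$$

if $c_1$ is small enough. Hence $k^2e^\nu/p\to0$ and $\chi\to0$. Finally, $2kd\le s$ if $c$ is small enough. The risk at length $n-1$ then exceeds $\gamma$ for large $p$. $\square$

## S2 Proofs of the main results

**Proof of Theorem 1.** Under the null, $r_t=\varepsilon_t$, and the linear map from the errors to the data has norm at most $\kappa$.

Each statistic other than $S_5$ is built from quadratic forms in the errors, taking real and imaginary parts in $S_6$. All these forms have operator norm at most $K^2\kappa^2$. Their ranks are at most $n$, $2$, $2p$, $np$ and $4m$ for $S_1,S_2,S_3,S_4$ and $S_6$ respectively. They are centred, except for those in $S_2$, whose means are at most $K^2\kappa^2$. There are at most $C(pT)^5$ of them. A union bound and (F1) with $y=C\ell$ therefore handle these five statistics.

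For $S_5$, fix $J$ and $k$. Consider the Gaussian process $\sum_{t\in J}g_tw^\top x_t$, indexed by $\|g\|_2\le1$ and $w\in\mathcal W_k$. Its increments have variance at most $2\kappa^2(\|g-g'\|_2^2+\|w-w'\|_2^2)$. By Sudakov–Fernique, its expected supremum is at most

$$
\sqrt2\,\kappa\big(\sqrt n+\sqrt k\,E\|\xi\|_A\big)\le C(\sqrt n+\sqrt{k\ell}),\qquad \xi\sim N(0,I_p).
$$

The supremum is a $\kappa$-Lipschitz function of the errors, and its square is $\sup_w\sum_{t\in J}(w^\top x_t)^2$. Gaussian concentration and a union bound over $J$ and $k$ complete the proof. $\square$

**Proof of Theorem 2.** Theorem 1 gives $P(\hat t\le\eta)\le(pT)^{-1}$. The law of the data up to time $\eta+L_0$ is the same for all $L\ge L_0$. It therefore suffices to show that the length $L$ of an anomaly hidden from $S_1,\dots,S_4$ is at most a constant multiple of each of the three terms in $L_0$. Let $\lambda$ be an eigenvalue of $B$ of largest modulus, and take $z$ from Lemma 2 with $n=L$.

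*Sparse bounds.* Let $w$ be a unit left eigenvector for $\lambda$. On $\mathcal N$, Lemma 1 and the bound on $S_2(\mathcal I)$ give $|w^\top\hat x_{\mathcal I}(z)|^2\le Ck_L\ell$. By (3) and Lemma 2,

$$
G_L(\rho)\le Ck_L\ell\qquad\text{whenever }\ (1+a)/2\le\rho\le|\lambda|. \tag{9}
$$

With $\rho=1$ this yields $L^2\le Cs\ell\min\{1,\sqrt{\ell/L}\}$, which gives the first two bounds.

*Dense bound.* We may take $s\le p^2$. If $\ell>p$, the first bound then gives $L\le C\ell^2$. So assume $\ell\le p$ and $L\ge\ell^2\vee2$. Relabel time so that $\mathcal I=\{1,\dots,L\}$, with $x_0$ now denoting the state just before the anomaly.

Put $\mu_h=Ec_{\mathcal I}(h)-Lp\,\mathbb 1\{h=0\}$. For $|\omega|=1$, define

$$
M(\omega)=L\big(E\|\hat r_{\mathcal I}(\omega)\|_2^2-p\big)=\mu_0+2\operatorname{Re}\sum_{h=1}^{L-1}\mu_h\omega^h .
$$

As in (4), $\mu_0\ge L\|\Theta\|_F^2$. Applying (3) to $S_3$ and $S_4$ gives

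$$
M(z)\le CL\sqrt{p\ell},\qquad \max_h|\mu_h|\le C\sqrt{Lp\ell}. \tag{10}
$$

We must show that the other modes cannot cancel the peak that $\lambda$ produces in $M$. Let $N_m=\sum_{j=1}^m\omega^j\Theta B^{j-1}$, with $N_0=0$, and let $W(\omega)=\sum_{m=0}^{L-1}\|N_m\|_F^2$. Since

$$
\sum_{t=1}^L\omega^tr_t=N_Lx_0+\sum_{t=1}^L\omega^t(I+N_{L-t})\varepsilon_t,
$$

we have $M(\omega)\ge W(\omega)+2\operatorname{Re}\sum_{m<L}\operatorname{tr}N_m$. The identity $B^j-A^j=\sum_{i<j}A^i\Theta B^{j-1-i}$ gives

$$
N_m=\sum_{h=1}^m\omega^h\Theta A^{h-1}+\sum_{i=0}^{m-2}\omega^{i+1}\Theta A^iN_{m-1-i}.
$$

Summed over $m<L$, the traces of the second term have modulus at most $\kappa\|\Theta\|_F\sqrt{LW(\omega)}\le\kappa\sqrt{\mu_0W(\omega)}$. Set

$$
\phi_h=(L-h)\operatorname{tr}(\Theta A^{h-1}),\qquad \Phi(\omega)=2\operatorname{Re}\sum_{h=1}^{L-1}\phi_h\omega^h.
$$

It follows that

$$
M(\omega)-\Phi(\omega)+2\kappa^2\mu_0\ \ge\ \tfrac12W(\omega)\ \ge\ 0\qquad\text{for all }|\omega|=1. \tag{11}
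$$

The Fourier coefficients of a non-negative function are bounded in modulus by its mean. Hence $|\mu_h-\phi_h|\le(1+2\kappa^2)\mu_0$, and (10) gives $|\phi_h|\le C\sqrt{Lp\ell}$. We also have $|\phi_h|\le K\sqrt{Lp\mu_0}\,a^{2(h-1)}$. Using the first bound for $h\le C\ell$ and the second for larger $h$, we get

$$
|\Phi(z)|\le C\ell\sqrt{Lp\ell}\le CL\sqrt{p\ell}.
$$

By (10) and (11), $W(z)\le CL\sqrt{p\ell}$.

For a lower bound on $W(z)$, let $Bv=\lambda v$ with $\|v\|_2=1$. Then $\Theta v=(\lambda I-A)v$ has norm at least $1/\kappa$. At $\omega=z$ we have $N_mv=z\sum_{j<m}(z\lambda)^j\,\Theta v$, so (5) gives $\|N_m\|_F^2\ge m^2/(2\kappa^2)$. Thus $W(z)\ge cL^3$, and $L\le C(p\ell)^{1/4}$. $\square$

**Proof of Theorem 3.** Under Assumption 2, $\ell\asymp\log p$. The upper bounds follow from Theorem 1 and from Theorem 2 applied with $\gamma/2$. For the lower bounds, note that $\mathcal E_n(1)=n(n+1)/2$.

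If $\beta<5/8$, take $n=\lfloor cs^{2/5}(\log p)^{3/5}\rfloor$. Then $\mathcal E_n(1)=p^{4\beta/5+o(1)}$ with $4\beta/5<1/2$, and $\mathcal E_n(1)/n=p^{2\beta/5+o(1)}$. Lemma 5 applies when $c$ is small.

If $\beta>5/8$, use Lemma 4 with

$$
n=\lfloor c(p\log p)^{1/4}\rfloor,\qquad k=n^2,\qquad d=\lceil\sqrt n\rceil,\qquad \epsilon=(1-\gamma)/2.
$$

Then $2kd=p^{5/8+o(1)}\le s$, and $\nu$ is bounded by a constant that does not depend on $c$. Since $T\ge p^{1/2}$, we obtain $\chi^2\le2n\,p^{-1/2+Cc^4}$. This tends to zero when $c$ is small. $\square$

**Proof of Proposition 1.** Use the expander construction with $\rho=1$, $d=\lceil\sqrt n\rceil$ and $k=\lceil n^{3/2}\ell\rceil$, and fix any $H$ for which $\mathcal G$ holds. Then $2kd\le8n^2\ell\le s$ for small $c$. By the optimality conditions of the lasso, $T^{\rm lasso}(J)=0$ if every sum $Q=\sum_{t\in J}x_{t,i}x_{t-1,i'}$ satisfies $|Q|\le\lambda_J/2$.

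Let $m=|J|$. Each $Q$ is a quadratic form in at most $2m$ variables, whose matrix has trace zero and norm at most one. By (6), these variables have covariance $I+\Delta_1+\Delta_2$, where $\Delta_1$ comes from $uu^\top\otimes\Gamma$ and $\Delta_2$ from $F-uu^\top\otimes I$. At most $2\min(m,n)\le2\sqrt{mn}$ of them lie in the window.

Since $\Gamma_{tt}\le n$, the matrix $\Delta_1\succeq0$ has trace at most $2\sqrt m/\ell$. By (7), $\Delta_2$ has operator norm at most $C/d$, and hence nuclear norm at most $C\sqrt m$. It follows that $|EQ|\le C\sqrt m$, and that the covariance has Frobenius norm at most $C\sqrt m$ and operator norm at most $C(1+\sqrt m/\ell)$.

By (F1) and a union bound, with probability tending to one, $|Q|\le C\sqrt{m\ell}$ for all $i,i'$ and all $J$ with $m\ge\ell$. $\square$

**Proof of Theorem 4.** For each upper bound it suffices, by Theorem 1, to show that no anomaly of the stated length is hidden.

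(a) For $n\asymp s^{2/5}(\log p)^{3/5}$ we have $n\delta\to0$. Hence $G_n(1\pm\delta)\asymp\mathcal E_n(1\pm\delta)\asymp n^2$. The upper bound follows from (9) and the lower bound from Lemma 5.

(b) Let $n=\lceil y\,\delta^{-1}\log s\rceil$ for a fixed $y>0$. Then $(1+\delta)^n=s^{y+o(1)}$. Summing the geometric series shows that $G_n(1+\delta)$ and $\mathcal E_n(1+\delta)$ both equal $s^{2y+2\alpha+o(1)}$. Also $k_n\ell=s^{1-\alpha/2+o(1)}$.

If $2y+5\alpha/2>1$, then (9) fails at $L=n$ for large $p$, so no anomaly of this length is hidden. If $2y+5\alpha/2<1$, then $\sqrt n\,\mathcal E_n(1+\delta)=o(s)$ and $\mathcal E_n(1+\delta)/n\ge s^\alpha$ for large $p$. Since $\beta<1/2$, Lemma 5 applies.

(c) For $n\asymp(s\delta)^{2/3}\log p$ we have $n\delta\to\infty$, and so $\mathcal E_n(1-\delta)\asymp n/\delta=o(s)$. Lemma 5 gives the lower bound.

For the upper bound, let $L=\lceil C'(s\delta)^{2/3}\ell\rceil$ and suppose that the anomaly is hidden from $S_1$ and $S_5$. Let $w$ be a unit left eigenvector of $B$ whose eigenvalue has modulus at least $1-\delta$. By Lemma 1, its real and imaginary parts lie in $\mathcal W_k$ with $k=\min\{p,\lceil Ck_L\rceil\}$; note that $\mathcal W_p$ is the whole unit ball. On $\mathcal N$ we therefore have

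$$
\sum_{t\in\mathcal I}|w^\top x_t|^2\le C(L+k\ell).
$$

By the recursion in the proof of Lemma 2, this sum has mean at least $\mathcal E_L(1-\delta)$. As $L\ge\ell$, (3) gives

$$
L/\delta\le C\big(L+s\ell^{3/2}L^{-1/2}\big).
$$

Since $\delta\to0$, this is false when $C'$ and $p$ are large. $\square$

**Proof of Theorem 5.** (a) Let $L=\lceil C's\delta^{3/2}\ell\rceil$ and suppose that the anomaly is hidden from $S_1$ and $S_6$. Take $m=\lfloor L/h\rfloor\asymp L\delta$ consecutive blocks of length $h=\lfloor1/\delta\rfloor$ in $\mathcal I$. Let $w$ be as in the proof of Theorem 4(c), and take $z$ from Lemma 2 with $n=h$.

By Lemma 1 and the Hahn–Banach theorem, $w=\sum_{f\in\mathcal F}c_ff$ with $(\sum_f|c_f|)^2\le Ck_L$. Also $E_0|w^\top\hat x_{J_q}(z)|^2\le\kappa^2$. Hence, on $\mathcal N$,

$$
\sum_{q=1}^m|w^\top\hat x_{J_q}(z)|^2\le m\kappa^2+Ck_L(\sqrt{m\ell}+\ell).
$$

By Lemma 2, the left side has mean at least $cmh^2$. Since $h\to\infty$, (3) gives

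$$
L/\delta\le Cs\sqrt{\ell/L}\,\big(\sqrt{L\delta\ell}+\ell\big).
$$

Thus $L\le C\ell\max\{s\delta^{3/2},(s\delta)^{2/3}\}$. The first term is the larger because $\alpha<2/5$. This is a contradiction when $C'$ is large.

(b) Use the expander construction in a fixed window, with

$$
\rho=1-\delta,\qquad d=\lceil C'D\sqrt n\rceil,\qquad k=\lceil d\,\delta^{-3/2}\rceil .
$$

Then $2kd\le s$ if $c$ is small relative to $C'$. Let $m_0=\lceil2/\alpha\rceil$. The probability that some entry of $\sum_qP_q$ is at least $m_0$ is at most $k^2(d/k)^{m_0}\le1/s$. By this and (F3), we may condition, given $R$, on $\|\Xi\|\le C/\sqrt d$ and $\max_{i,i'}H_{ii'}\le m_0/d$. This defines the prior.

Write the covariance (6) as $I+\tilde\Delta$. We have $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma\le n\delta^{-3}$. Together with (7), this shows that each $n\times n$ block of $\tilde\Delta$ has Frobenius norm at most $C\sqrt n/d$. For $C'$ large, it follows that $\|\tilde\Delta_U\|_F\le1/2$ for every set $U$ of at most $D$ series. The chi-squared divergence of the marginal law on $U$ from the null is then

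$$
\det(I-\tilde\Delta_U^2)^{-1/2}-1\le1. \tag{12}
$$

Now consider the orthonormal Hermite basis under $P_0$. Each non-constant basis element $\psi$ of degree at most $D$ involves a non-empty set $U$ of at most $D$ series. Its mean given $\Theta$ is zero unless $U\subseteq R$, an event of probability at most $(k/p)^{|U|}$. By Jensen's inequality, Bessel's inequality and (12), the elements associated with a given $U$ satisfy $\sum_\psi(\bar E\psi)^2\le(k/p)^{2|U|}$. Summing over $U$ gives

$$
\sum_{1\le\deg\psi\le D}(\bar E\psi)^2\le\sum_{j\ge1}\binom pj\Big(\frac kp\Big)^{2j}\le e^{k^2/p}-1\to0,
$$

because $k\le s=o(\sqrt p)$. Expanding $Q$ in this basis and applying Cauchy–Schwarz proves the claim. $\square$

**Proof of Corollary 1.** Here $\|\cdot\|_A=\|\cdot\|_\infty$, so $S_2$ does not involve $A$. Denote the training data and errors by $x'_t$ and $\varepsilon'_t$, and put $\hat\Sigma=N^{-1}\sum_{t=1}^Nx'_tx_t'^\top$. By (F1), with probability at least $1-(pT)^{-1}$, all entries of $\hat\Sigma-E\hat\Sigma$ and of $N^{-1}\sum_{t=1}^N\varepsilon'_{t+1}x_t'^\top$ have modulus at most $C\sqrt{\ell/N}$. Condition on training data for which this holds.

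Let $v_i^\top$ be the $i$th row of $\hat A-A$, so that $\|v_i\|_1\le2$. Since $A$ is feasible for the constrained least squares problem, $v_i^\top\hat\Sigma v_i\le C\sqrt{\ell/N}$. As $E\hat\Sigma\succeq I$, it follows that $\|v_i\|_2^2\le C\sqrt{\ell/N}$.

Under the null, the $i$th residual is $\varepsilon_{t,i}-v_i^\top x_{t-1}$. For $n\le N$, the sum in $S_1$ has mean at most $n\kappa^2\|v_i\|_2^2\le C\sqrt{n\ell}$. Its quadratic form has rank at most $n$ and operator norm at most $(1+2\kappa)^2$. The proof of Theorem 1 therefore applies with a larger threshold.

Under an anomaly of length $L\le N$, inequality (4) holds with $\theta_i-v_i$ in place of $\theta_i$. Since $\|v_i\|_2^2\le C\sqrt{\ell/L}$, we again obtain $\|\theta_i\|_2^2\le C\sqrt{\ell/L}$ when $L\ge\ell$. Lemma 1 and (9) follow as before, and they give the two sparse bounds. $\square$
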